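# Where SAM Settles in the Long Run: Flat Minima for Small Batches, Sharp Minima for Large Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-Aware Minimization (SAM) is widely believed to leave sharp basins in favor of flat ones. We determine its long-run preference on generic non-convex losses, in every dimension $d$, under additive isotropic Gaussian gradient noise. As the learning rate tends to zero, the discrete algorithm weights the local minima by a Boltzmann law. We compute its energy to second order in the radius $\rho$, uniformly in the noise level. For small batches the energy is $f+\frac{\rho^2}{2d}\operatorname{tr}\nabla^2f$, and the flattest global minimum wins. For large batches it is $f-\frac{\rho^2}{6}\lambda_{\min}(\nabla^2f)$, and SAM concentrates on the *sharpest* global minimum. If $\rho$ tends to zero before the noise does, $1/6$ is replaced by an explicit constant that is positive exactly when $d\ge3$.

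## 1. Introduction

Training a model means minimizing a loss $f:\mathbb R^d\to\mathbb R$ that usually has many local minima. Stochastic gradient descent (SGD) follows a mini-batch gradient with learning rate $\eta$. SAM (Foret et al., 2021) first moves a distance $\rho$ up the mini-batch gradient and evaluates the descent direction there, with the aim of finding flat minima.

Compagnoni et al. (2023) modeled SAM by a stochastic differential equation (SDE) whose noise grows with the Hessian. They argued that this should drive SAM out of sharp basins and into flat ones. Their SDE covers $O(1/\eta)$ steps, whereas a change of basin takes exponentially many, so the argument is heuristic. We ask in which basin SAM actually spends its time.

We use the noise model of their experiments. A mini-batch gradient is $\nabla f+\sigma Z$ with $Z\sim\mathcal N(0,I_d)$, and both steps of SAM use the same batch. With $u(g)=g/|g|$, the algorithm is
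$$x_{k+1}=x_k-\frac\eta n\sum_{j=1}^nG(x_k,Z_{k,j}),\qquad G(x,Z)=\nabla f\big(x+\rho\,u(\nabla f(x)+\sigma Z)\big)+\sigma Z, \tag{1}$$
where the $Z_{k,j}$ are independent. Standard SAM has $n=1$. General $n$ gives $m$-SAM, which averages $n$ micro-batches of size $m$. Since $\sigma^2\propto1/m$, small batches mean large $\sigma$. The *temperature* is
$$\varepsilon=\eta\sigma^2/(2n).$$

Our results are the following.

1. **Long-run law.** The stationary mass near a minimum $A$ is $\exp(-(\mathcal E(A)+o(\rho^2))/\varepsilon)$, for an explicit energy $\mathcal E$. The error is uniform over all $\sigma>0$.
2. **Small batch regime.** Among the global minima, SAM selects those with the smallest Hessian trace.
3. **Large batch regime.** SAM selects the global minima whose smallest Hessian eigenvalue is *largest*. It exponentially prefers a minimum that is sharper than its competitors in every direction.
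4. **Scaling rule.** The ratio of learning rate to total batch size sets the temperature. The radius and the micro-batch size set the energy. Changing only the micro-batch size can therefore reverse the selection.

## 2. Related Work

**Implicit bias of SAM.** Bartlett et al. (2023) and Wen et al. (2023) show that SAM drifts toward lower curvature near a minimizer or along a manifold of minimizers. Zhou et al. (2025) and Deng and Pang (2026) bound the sharpness of linearly stable minima. These results do not compare stable minima separated by a barrier. Dufort-Labbé et al. (2026) do compare wells, in a model where each new well is drawn from a fixed distribution, and find a preference for flat ones. Schliserman et al. (2025) construct a convex loss on which full-batch SAM converges to a sharp minimum. Our reversal holds on generic multi-well losses and does not depend on the initialization.

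**SDE models and batch size.** Luo et al. (2024, 2025) extend the SDE of Compagnoni et al. (2023) to third order and to micro-batches, again on finite horizons. They seek to explain why small micro-batches help, as observed by Foret et al. (2021) and Andriushchenko and Flammarion (2022). Compagnoni et al. (2023) and Kim et al. (2023) also found that saddles can attract SAM. Our proof allows for this.

**Large deviations.** The general theory is due to Freidlin and Wentzell (2012). The closest work is Azizian et al. (2024), who prove a Boltzmann law for SGD with energies given by a variational problem. They require unbiased gradients, which excludes SAM. We borrow the idea of identifying a stationary rate function by balancing fluxes across cuts from Puhalskii (2020), and the Hamilton–Jacobi viewpoint from work such as Gao and Liu (2022). The new step is to solve the variational problem for SAM to second order.

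## 3. Formal Statements & Insights: The Long-Run Law

All proofs are in the Appendix. For a local minimum $A$, write $H_A=\nabla^2f(A)$ and $\lambda_A=\lambda_{\min}(H_A)$. The two gradient flow trajectories that leave a saddle of index one are its *branches*.

**Assumption 3.1.**

1. $f$ is smooth with bounded Hessian, and $f(x)\to\infty$ and $|\nabla f(x)|\to\infty$ as $|x|\to\infty$.
2. All critical points are nondegenerate. No index-one saddle shares its value with another critical point.
3. Every branch converges to a local minimum $A$, tangentially to an eigenvector of $\lambda_A$.

Conditions 2 and 3 are generic, and they allow minima to have equal values. A *pass* is an index-one saddle $z$ whose branches lie in different components of $\{f<f(z)\}$. By Morse theory, components of sublevel sets are born at minima and merge only at passes. The passes are thus the edges of a spanning tree on the local minima.

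### 3.1 The Effective Energy

For $\alpha\in\mathbb R^d$, let $\bar u(\alpha)$, $M(\alpha)$ and $\Sigma(\alpha)=M-\bar u\bar u^\top$ be the mean, second moment and covariance of $u(\alpha+Z)$. Write $\bar u(te_1)=\psi(t)e_1$. Define
$$\Delta(\alpha,H)=\tfrac12\operatorname{tr}\big(H\,DM(\alpha)[H\alpha]\big)-2\alpha^\top H\,D\bar u(\alpha)\,H\bar u(\alpha)+\alpha^\top H\Sigma(\alpha)H\alpha, \tag{2}$$
and abbreviate $\Delta(x)=\Delta(\nabla f(x)/\sigma,\nabla^2f(x))$.

For $\kappa,t>0$ and $g\sim\mathcal N(te_1,I_d)$, let $q_\kappa(t)$ be the positive root $q$ of $\mathbb E\,e^{-2q(g_1+\kappa g_1/|g|)}=1$. Set
$$w_d(\kappa)=\frac1{\kappa^2}\int_0^\infty\big(q_\kappa(t)-t+\kappa\psi(t)\big)\,dt-\frac12. \tag{3}$$
This function depends only on the dimension.

**Proposition 3.2.** The function $w_d$ extends continuously to $[0,\infty]$, with $w_d(\infty)=1/6$ and
$$w_d(0)=c_d=\frac{d-1}2\sum_{k=d,\,d+2,\dots}\Big(\frac1{k(k+1)}+\frac{v_k}{k^2}\Big)-\frac{1-v_d}2. \tag{4}$$
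Here $v_k$ is the variance of the norm of a standard Gaussian vector in $\mathbb R^k$. We have $c_d<0$ for $d\le2$, $c_d>0$ for $d\ge3$, and $c_d\to1/8$.

**Definition 3.3 (Effective energy).** For a branch $\gamma$ ending at $A$, let
$$S_\gamma=\frac{\operatorname{tr}H_A}{2d}+\int_{-\infty}^\infty\Delta(\gamma(t))\,dt+\lambda_A\Big(c_d-w_d\big(\rho\lambda_A/\sigma\big)\Big).$$
The energy $\mathcal E$ is the function on local minima with $\min\mathcal E=0$ such that, for every pass with branches $\gamma_A,\gamma_B$,
$$\mathcal E(A)-\mathcal E(B)=f(A)-f(B)+\rho^2(S_{\gamma_A}-S_{\gamma_B}).$$

**Theorem 3.4 (Long-run law of SAM).** Let Assumption 3.1 hold and fix a small $r>0$. For small $\eta$ the chain (1) has a stationary distribution, and any choice $\mu_\eta$ of one satisfies
$$\lim_{\rho\to0}\ \sup_{\sigma>0,\ n\ge1}\ \frac1{\rho^2}\,\limsup_{\eta\to0}\ \max_A\big|\varepsilon\log\mu_\eta(B_r(A))+\mathcal E(A)\big|=0.$$
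For $\rho$ below a threshold independent of $\sigma$ and $n$, the mass outside the balls $B_r(A)$ is exponentially small as $\eta\to0$.

### 3.2 Small and Large Batches

At both ends of the noise scale, the energy depends only on the loss and the Hessian at the minimum.

**Theorem 3.5.** Up to an additive constant independent of $A$,
$$\mathcal E(A)=f(A)+\frac{\rho^2}{2d}\operatorname{tr}H_A+o(\rho^2)\qquad\text{as }\rho\to0,\ \sigma\to\infty,$$
$$\mathcal E(A)=f(A)-\rho^2\lambda_A\,w_d(\rho\lambda_A/\sigma)+o(\rho^2)\qquad\text{as }\rho,\sigma\to0\text{ at any relative rate.}$$

**Corollary 3.6 (Reversal).** There is $\delta>0$, depending only on $f$ and $r$, such that the following holds for $0<\rho\le\delta$ as $\eta\to0$.

1. If $\sigma\ge1/\delta$, then $\mu_\eta$ concentrates within distance $r$ of the global minima with the smallest $\operatorname{tr}H_A$.
2. If $\sigma\le\delta\rho$, it concentrates within distance $r$ of the global minima with the largest $\lambda_A$.
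3. If $d\ge3$, the conclusion of part 2 also holds for $\rho/\delta\le\sigma\le\delta$.

Exact ties are not essential. Adding $\rho^2h$ to the loss adds $\rho^2h(A)$ to the energy (Remark D.2). Large-batch SAM can therefore select a minimum that is both sharper and higher than another.

### 3.3 Comparison: Drift vs Energy

Up to a constant, the drift of the SAM SDE descends $F=f+\rho\,\mathbb E|\nabla f+\sigma Z|$. Lemma B.1 shows that the cost of climbing is governed instead by $f-\rho\,\mathbb E|\nabla f+\sigma Z|+O(\rho^2)$. The curvature-dependent noise reverses the sign of the first-order term.

That term has the same value at every critical point, so it selects nothing. Selection happens at order $\rho^2$, which the first-order SDE discards. For large $\sigma$ the ascent direction is almost uniform on the sphere. We then recover the trace penalty known for random perturbations (Compagnoni et al., 2023, Appendix B).

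## 4. Behavior Near Minima: Theory

The reversal is easiest to see for $f(x)=\lambda x^2/2$ on the line, with $\sigma\ll\rho$. To climb at $x>0$, the noise must flip the sign of the mini-batch gradient. The ascent step then points toward the minimum, so SAM climbs the shifted loss $f(x-\rho)$.

Near the minimum, flipping the gradient takes more noise than climbing the shifted loss would. The cost per unit length is (Lemma C.2)
$$\frac{\lambda x^2}{4\rho}\quad\text{for }x\le2\rho,\qquad\lambda(x-\rho)\quad\text{for }x\ge2\rho.$$
Reaching $x\ge2\rho$ therefore costs $f(x-\rho)+\lambda\rho^2/6$. The correction at a pass is the same from both sides, while the surplus $\lambda\rho^2/6$ belongs to the well. In higher dimension the escape path leaves along the softest direction, which explains $\lambda_{\min}$.

**Example.** Let $f(x)=h(x_1)+\frac L2\sum_{i\ge2}x_i^2$. Here $h$ is a nondegenerate double well with quadratic tails, equal depths and curvatures $\lambda_A<\lambda_B<L$. Then $H_A\preceq H_B$. For small $\rho$ and $\eta\to0$,
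$$\varepsilon\log\frac{\mu_\eta(B_r(B))}{\mu_\eta(B_r(A))}\sim\rho^2(\lambda_B-\lambda_A)\times\begin{cases}-1/(2d),&\sigma\gg1,\\ c_d,&\rho\ll\sigma\ll1,\\ 1/6,&\sigma\ll\rho.\end{cases}$$

## 5. Discussion

### 5.1 Future Work

We expect $\kappa w_d(\kappa)$ to be increasing for $d\ge3$, but have not proved it. This would extend Corollary 3.6 to the band $\rho\asymp\sigma$, where Theorem 3.5 gives the energy without a general ordering. Manifolds of minimizers separated by barriers are another natural case.

### 5.2 Limitations

The noise is additive, isotropic and Gaussian. In this model SGD has no exponential preference between minima of equal loss, so the effect we find is due to SAM alone. With state-dependent noise, SGD already has preferences of its own. We also let $\eta\to0$ before $\rho\to0$, and stationarity may take exponentially long to reach. The results do not describe short training runs or generalization.

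### 5.3 Conclusion

We computed the energy by which SAM chooses between basins, at every noise level. Curvature-dependent noise does not by itself favor flat minima. SAM favors them when its ascent direction is mostly noise, and the preference reverses when that direction is accurate.

## A. Theoretical Framework: Large Deviations

We normalize $\min f=0$. At a point $x$ we write
$$a=\nabla f(x),\quad s=|a|,\quad e=a/s,\quad H=\nabla^2f(x),\quad\alpha=a/\sigma.$$
Constants $C,c>0$ do not depend on $\rho,\sigma,n$. Let $\Psi(\alpha)=\mathbb E|\alpha+Z|-\mathbb E|Z|$, so that $0\le\Psi\le|\alpha|$ and $\nabla\Psi=\bar u$. Put $F=f+\rho\sigma\Psi(\alpha)$.

Define
$$\mathcal K[Y]=\tfrac{\sigma^2}2\log\mathbb E\,e^{2Y/\sigma^2},\qquad\mathcal H(x,p)=\mathcal K[-p\cdot G(x,Z)],\qquad\mathcal L(x,v)=\sup_p\{p\cdot v-\mathcal H(x,p)\}.$$
The *action* of a Lipschitz path is $\int\mathcal L(x,\dot x)\,dt$. Let $Q(x,y)$ be its infimum over paths from $x$ to $y$ of any duration.

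The function $\mathcal H$ is continuous and convex in $p$. Also $\mathcal L\ge0$, with equality at $v=-\mathbb EG$. Since $|G-a-\sigma Z|\le C\rho$,
$$\big|\mathcal H(x,p)-|p|^2+p\cdot a\big|\le C\rho|p|,\qquad Q(x,y)\le C|x-y|\big(\rho+\max_{[x,y]}s\big). \tag{5}$$

A *subsolution* is a locally Lipschitz $V$ with $\mathcal H(x,\nabla V)\le0$ almost everywhere. We use three standard facts.

- $V$ is a subsolution if and only if $V(y)-V(x)\le Q(x,y)$ for all $x,y$. Its mollifications satisfy $\mathcal H\le o(1)$ locally uniformly (Fathi and Siconolfi, 2005).
- A finite lower semicontinuous function with locally bounded subgradients is locally Lipschitz (Clarke et al., 1998, Theorem 1.7.3).
- An exponentially tight sequence of laws on a Polish space has a subsequence satisfying a large deviation principle (Dembo and Zeitouni, 1998, Lemma 4.1.23).

In this section $\rho,\sigma,n$ are fixed, and primed constants may depend on them. Let $P$ be the transition operator of (1). For small $\eta$, smoothness and a Gaussian integral give
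$$Pe^{f/2\varepsilon}\le e^{f/2\varepsilon}e^{C'-c's^2}\le\tfrac12e^{f/2\varepsilon}+e^{C'/\varepsilon}.$$
The chain is Feller, so stationary laws exist, and each satisfies $\int e^{f/2\varepsilon}d\mu_\eta\le2e^{C'/\varepsilon}$. Along a subsequence of any sequence $\eta\to0$, they satisfy a large deviation principle with speed $1/\varepsilon$ and a rate function $U\ge f/2-C'$.

**Lemma A.1 (Flux balance).** Let $D$ be a finite union of disjoint closed balls, with $\nabla F\cdot\mathbb EG>0$ outside the interior of $D$. Then $U$ is a subsolution, and
$$U(y)=\min_{x\in D}\{U(x)+Q(x,y)\}. \tag{6}$$
If the balls are divided into two nonempty groups $D_+$ and $D_-$, then $\Lambda_+=\Lambda_-$, where
$$\Lambda_\pm=\min_{x\in D_\pm,\ y\in D_\mp}\{U(x)+Q(x,y)\}.$$

*Proof.* **Step 1: labels.** Label the stationary chain $+$ if its most recent visit to $D$ was in $D_+$, and $-$ otherwise. This splits $\mu_\eta=\mu^++\mu^-$, with $\mu^\pm(D_\mp)=0$ and
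$$\mu^+P-\mu^+=(\mu^+P)|_{D_-}-(\mu^-P)|_{D_+}. \tag{7}$$
Both measures on the right have the same mass $J$. Along a further subsequence, $\mu^\pm$ have rate functions $U^\pm\ge U$, and $-\varepsilon\log J\to j\in[0,\infty]$. We have $U^+=U$ in the interior of $D_+$, and $U^+=\infty$ in the interior of $D_-$. By symmetry it suffices to prove $j=\Lambda_+$.

**Step 2: test functions.** Suppose $V\in C^1$ and $U^+-V$ has a finite local minimum at $x_0$. We claim that
$$\mathcal H(x_0,\nabla V(x_0))\ge0\ \text{ if }x_0\notin D_+,\qquad\mathcal H(x_0,\nabla V(x_0))\le0\ \text{ if }U^+(x_0)<j. \tag{8}$$
Normalize $V(x_0)=0$ and subtract $|x-x_0|^2$. Lower $V$ smoothly to a constant below $-U^+(x_0)-1$ outside a small ball. Then $x_0$ is the unique global minimizer of $U^+-V$.

Put $\phi=e^{V/\varepsilon}$. By Varadhan's lemma, $\varepsilon\log\int\phi\,d\mu^+\to-U^+(x_0)$, and the normalized measure $\phi\mu^+$ tends to $\delta_{x_0}$. Moreover $P\phi/\phi\to\exp(2n\mathcal H(x,\nabla V)/\sigma^2)$ uniformly. This follows from dominated convergence on compact sets, and elsewhere from the bound $e^{-c'/\eta^2}$ on the probability of jumping into the ball. Hence
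$$\frac{\int(P\phi-\phi)\,d\mu^+}{\int\phi\,d\mu^+}\to\exp\big(2n\mathcal H(x_0,\nabla V(x_0))/\sigma^2\big)-1.$$
By (7), the numerator lies between $-J\sup_{D_+}\phi$ and $J\sup\phi$. For a small enough ball, the lower bound is negligible if $x_0\notin D_+$, and the upper bound is negligible if $U^+(x_0)<j$. This proves (8).

**Step 3: $j\le\Lambda_+$.** Take a finite $j'\le j$. By (8), every subgradient of $\min(U^+,j')$ satisfies $\mathcal H\le0$, since the only possible subgradient at the value $j'$ is zero. By (5), this function is locally Lipschitz, hence a subsolution. The same argument for $\mu_\eta$, with $J=0$, shows that $U$ is a subsolution. Comparing values in the interiors of $D_+$ and $D_-$ gives $j'\le\Lambda_+$.

**Step 4: $j\ge\Lambda_+$.** Let $V(y)=\min\big(\Lambda_+,\min_{x\in D_+}\{U(x)+Q(x,y)\}\big)$, a bounded subsolution. For a mollification $V'$, put
$$\tilde V=(1-\theta)V'+\theta\theta_0F,\qquad0<\theta<1,\quad0<\theta_0\le\tfrac14.$$
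Since $U^+\ge f/2-C'$ and $F\le f+C\rho\sqrt f$, the function $U^+-\tilde V$ attains its minimum in a fixed compact set.

Choose $\theta_0$ so that $\mathcal H(x,\theta_0\nabla F)<0$ on this set outside the interior of $D$. By convexity, the same holds for $\nabla\tilde V$ once the mollification is fine enough. By (8), the minimizer lies in $D_+$, where $U^+\ge U\ge V$. Removing the mollification and letting $\theta\to0$ gives $U^+\ge V$ everywhere.

Thus $U^+\ge\Lambda_+$ on $D_-$. For any neighborhood $N$ of $D_-$ we have $J\le\mu^+(N)+e^{-c'/\eta^2}$, so $j\ge\Lambda_+$.

The same comparison for $\mu_\eta$, with $D_+=D$ and an arbitrary constant in place of $\Lambda_+$, proves (6). ∎

## B. Formal Derivation: Away from Critical Points

The *cores* are the balls of radius $K_0\rho$ around the critical points, where $K_0$ is a large constant. An *outer piece* is a segment of a path outside the cores.

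To *excise* finitely many balls from a path, delete the segment between its first entry into one of them and its last exit from that ball, and repeat on the remainder. A bounded number of pieces remains. Since $\mathcal L\ge0$, their total action is at most the original action.

Outside the cores, (5) with $p=a/2+sv/(4|v|)$ gives $\mathcal L\ge a\cdot v/2+s|v|/4$. By excision, a path from $x$ to $y$ satisfies
$$\text{action}\ge\tfrac12(f(y)-f(x))-C\rho^2+\tfrac14\int s|\dot x|\,dt, \tag{9}$$
where the integral is over any one outer piece.

Call a path a *near-minimizer* if its action is at most $Q+\rho^3$. By (5) and (9), near-minimizers with endpoints in a fixed large ball stay in a fixed compact set $\Omega$. Those with endpoints within $O(\rho)$ of one critical point stay within $O(\rho)$ of it. From now on we work in $\Omega$.

If $\phi$ is smooth off the origin and homogeneous of degree zero, then
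$$|D^k(\mathbb E\phi(\alpha+Z)-\phi(\alpha))|\le C|\alpha|^{-k-2}\qquad(|\alpha|\ge1).$$
To see this, use a Taylor expansion within distance $|\alpha|/2$ of $\alpha$, and differentiate the Gaussian density elsewhere. Consequently
$$|D^k\bar u|+|D^kM|\le C(1+|\alpha|)^{-k},\qquad|D^k\Sigma|\le C(1+|\alpha|)^{-k-2}. \tag{10}$$
Also $\Sigma=(I-ee^\top)/|\alpha|^2+O(|\alpha|^{-3})$. Up to $O(1/|\alpha|)$, the three terms in (2) are therefore $1$, $-2$ and $1$ times $|(I-ee^\top)He|^2$, and they cancel. Hence
$$|\Delta(x)|\le\frac{Cs\sigma}{(s+\sigma)^2},\qquad|\nabla\Delta(x)|\le\frac Cs. \tag{11}$$
In particular, the integral in Definition 3.3 is bounded uniformly in $\sigma$.

Define
$$\Phi=f-\rho\sigma\Psi(\alpha)+\tfrac{\rho^2}2\operatorname{tr}(HM(\alpha)),\qquad b=a+\rho\big(2D\bar u(\alpha)H\alpha-H\bar u(\alpha)\big).$$
Then $\Phi=f+O(\rho s+\rho^2)$ and $b=a+O(\rho)$.

**Lemma B.1 (Uniform expansion).** Outside the cores, for all $\sigma>0$ and $\xi\in\mathbb R^d$,
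$$\big|\mathcal H(x,\nabla\Phi+\xi)-\xi\cdot b-|\xi|^2-\rho^2\Delta\big|\le\tfrac12|\xi|^2+C\rho^3/s. \tag{12}$$
Taking Legendre transforms,
$$\tfrac16|v-b|^2-C\rho^3/s\ \le\ \mathcal L(x,v)-\nabla\Phi\cdot v+\rho^2\Delta\ \le\ \tfrac12|v-b|^2+C\rho^3/s. \tag{13}$$

*Proof.* Put $p=\nabla\Phi+\xi$. Then
$$\zeta:=p-a=\xi-\rho H\bar u+\rho^2p_2,\qquad p_2=\tfrac12\nabla\operatorname{tr}(HM)=O(1/s).$$
For $|\xi|\ge s/8$, (12) follows from (5). Assume $|\xi|<s/8$. Completing the square and changing the sign of the Gaussian variable gives the exact identity
$$\mathcal H(x,p)=|p|^2-p\cdot a+\mathcal K[Y],\qquad Y=p\cdot\big(a-\nabla f(x-\rho\,u(2p-a+\sigma Z))\big). \tag{14}$$
Here $Y=\rho s\,\phi(u)$ with $\phi$ bounded in $C^2$, and $|2p-a|\asymp s$. We claim that
$$\mathcal K[Y]=\mathbb EY+\sigma^{-2}\operatorname{Var}Y+O(\rho^3/s). \tag{15}$$
If $\sigma\ge s$, the exponent $2Y/\sigma^2$ is bounded, and the remainder is $O(\rho^3s^3/\sigma^4)$. If $\sigma<s$, write
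$$Y-Y|_{Z=0}=\rho\sigma\,\ell\cdot Z+N,\qquad|\ell|\le C,\quad|N|\le C\rho\sigma\min(|Z|,\sigma|Z|^2/s).$$
There are two cases.

- For $\sigma\le\rho$, bound $N$ by $\pm C\rho\sigma^2|Z|^2/s$ and evaluate the Gaussian integrals. Both sides of (15) equal $Y|_{Z=0}+\rho^2|\ell|^2+O(\rho^3/s)$.
- For $\rho<\sigma<s$, put $X_\theta=2(\rho\sigma\ell\cdot Z+\theta N)/\sigma^2$, so that $|X_\theta|\le C\rho|Z|/\sigma$. The quantity $\log\mathbb Ee^{X_\theta}-\mathbb EX_\theta-\frac12\operatorname{Var}X_\theta$ vanishes at $\theta=0$. Its derivative is
$$\mathbb E\Big[\partial_\theta X_\theta\Big(\frac{e^{X_\theta}}{\mathbb Ee^{X_\theta}}-1-X_\theta+\mathbb EX_\theta\Big)\Big]=O\Big(\frac\rho s\cdot\frac{\rho^2}{\sigma^2}\Big).$$

This proves (15). Taylor expansion and (10) now give, with $\bar u,M,\Sigma$ evaluated at $\alpha$,
$$\mathbb EY=\rho(a+\zeta)^\top H\bar u+2\rho\,\alpha^\top H\,D\bar u\,\zeta-\tfrac{\rho^2}2\nabla^3f[a,M]+O\big((\rho|\zeta|^2+\rho^3)/s\big),$$
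$$\sigma^{-2}\operatorname{Var}Y=\rho^2\alpha^\top H\Sigma H\alpha+O\big((\rho|\zeta|^2+\rho^3)/s\big).$$
For the second line we used that a Lipschitz function of $u$ has variance $O(\sigma^2/s^2)$.

Add $|p|^2-p\cdot a=\zeta\cdot a+|\zeta|^2$, substitute $\zeta$, and use $2a\cdot p_2=\nabla^3f[a,M]+\operatorname{tr}(H\,DM[H\alpha])$. The result is
$$\mathcal H=\xi\cdot b+|\xi|^2+\rho^2\Delta+O\big((\rho|\xi|^2+\rho^3)/s\big).$$
This gives (12) for large $K_0$. ∎

For a nondegenerate quadratic loss the third derivatives vanish, and the same proof gives (12) for all $x$ outside the core.

**Lemma B.2.** A path in $\Omega$ from $x$ to $y$ satisfies
$$\text{action}\ge\Phi(y)-\Phi(x)-C\rho^2+\tfrac1{12}\int|\dot x-b|^2dt,$$
where the integral is over any one outer piece.

*Proof.* Let $h=e^\top He$. Along $\dot x=a$ we have $\dot s=hs$ and $\dot h=2(|He|^2-h^2)+O(s)$. Nondegeneracy gives $|He|^2\ge c-Cs$. Thus, whenever $0\le s\chi'(s)\le\chi(s)$,
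$$a\cdot\nabla(h\chi(s))\ge cs\chi'(s)-Cs\chi(s).$$
Apply this to $\chi=s/(s+\sigma)$, $\chi=s/(s+K\rho)$ and $\chi=s$. A positive combination $R$ of these three functions $h\chi$ and of $f$ satisfies
$$|R|\le C,\qquad|\nabla R|\le C/s,\qquad a\cdot\nabla R\ge|\Delta|+\frac{sK\rho}{(s+K\rho)^2},$$
with $C$ independent of $K$.

For $s\ge K\rho$ and $v=b+\omega$, it follows that $v\cdot\nabla R\ge|\Delta|+K\rho/(4s)-C(\rho+|\omega|)/s$. Take $K$ large, and then $K_0$. By (13) and Young's inequality,
$$\mathcal L\ge v\cdot\nabla(\Phi-\rho^2R)+|\omega|^2/12$$
outside the cores. Since $\Phi$ varies by $O(\rho^2)$ on each core, excision finishes the proof. ∎

Fix a pass $z$ with branches $\gamma_A,\gamma_B$, and let $\Gamma$ be the closure of their union. For points $x,x'$ near one branch, let $I(x,x')$ be the integral of $\Delta\,dt$ over the arc of that branch between their nearest points.

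A *$\theta$-orbit* is a path with $\operatorname{dist}(x(0),\Gamma)\le\theta$ and $\int_t^{t+1}|\dot x+\nabla f(x)|\le\theta$ for all $t$.

**Lemma B.3.** For small $\theta$, a $\theta$-orbit stays within $C\theta$ of $\Gamma$. Let $\theta=O(\rho)$ and let $K$ be large. Once the orbit is at distance $K\rho$ from $z$, it follows one branch. If continued, it reaches distance $K\rho$ from the minimum in finite time. For $t_1<t_2$ in this stretch,
$$\int_{t_1}^{t_2}\frac\rho s\,dt+\Big|\int_{t_1}^{t_2}\Delta(x(t))\,dt-I(x(t_1),x(t_2))\Big|\le\frac CK.$$

*Proof.* The gradient flow contracts the distance to $\Gamma$ exponentially near $z$, by hyperbolicity, and near $A$ and $B$, by convexity. Trajectories near $\Gamma$ spend a bounded time between these neighborhoods. So the flow halves the distance to $\Gamma$ in a fixed time, and Gronwall's inequality gives the first claim.

Let $\gamma(\tau_k)$ be the point nearest to $x(t_1+k)$. Then $|x(t_1+k+t)-\gamma(\tau_k+t)|\le C\rho$ for $t\in[0,1]$. The closure of $\gamma$ is an embedded $C^1$ arc, so
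$$|\tau_{k+1}-\tau_k-1|\le C\rho/s(\gamma(\tau_k))\le C/K.$$
The speed $s(\gamma(\tau))$ decays exponentially at both ends, so $\sum_k\rho/s(\gamma(\tau_k))\le C/K$. Now apply (11) on each unit interval. ∎

## C. Local Analysis: Quadratic Loss

From now on, fix a sequence of parameters with $\rho\to0$ and $\sigma/\rho\to\hat\sigma\in[0,\infty]$. The symbols $\approx$ and $\gtrsim$ mean equality and inequality up to $o(\rho^2)$.

Let $x_*$ be a minimum or an index-one saddle, with Hessian $H$. The functions $\rho^{-2}\mathcal H(x_*+\rho y,\rho p)$ converge locally uniformly to a limit $\hat{\mathcal H}(y,p)$. For $0<\hat\sigma<\infty$, this is the Hamiltonian of $\frac12y^\top Hy$ with radius $1$ and noise $\hat\sigma$. For $\hat\sigma=\infty$, (14) gives $|p|^2-p\cdot Hy$. For $\hat\sigma=0$, Laplace's method in polar coordinates gives
$$\hat{\mathcal H}(y,p)=\max_{\varrho\ge0,\ |u|=1}\big\{-p\cdot(\varrho u+Hu)-\tfrac14|\varrho u-Hy|^2\big\}. \tag{16}$$
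This family is continuous in $\hat\sigma\in[0,\infty]$, and $\hat{\mathcal H}(-y,-p)=\hat{\mathcal H}(y,p)$. Locally uniformly in $y\ne0$, we have $\hat{\mathcal H}=-p\cdot\nabla\hat F+O(|p|^2)$, where $\hat F$ is the rescaled limit of $F$:
$$\nabla\hat F(y)=Hy+\psi(|Hy|/\hat\sigma)\,H^2y/|Hy|. \tag{17}$$

At a minimum, the origin is the only equilibrium of (17), and it attracts every trajectory of $\dot y=-\nabla\hat F$. At a saddle with negative eigenvector $e_1$, the equilibria are the origin and at most one pair $\pm y_*$ on the $e_1$ axis. This holds because $\psi(t)/t$ is strictly decreasing, by (23) below. We count the origin as an equilibrium also when $\hat\sigma=0$.

Let $\hat Q$ and $Q_0$ be the minimal actions for $\hat{\mathcal H}$ and for $|p|^2-p\cdot\nabla f$.

**Lemma C.1.** Locally uniformly, $\rho^{-2}Q(x_*+\rho y,x_*+\rho y')\to\hat Q(y,y')$ and $Q\to Q_0$.

*Proof.* By (5), the rescaled costs are locally equi-Lipschitz and the Lagrangians converge locally uniformly. Testing with a fixed path gives the upper bound.

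For the lower bound, rescaled near-minimizers stay in a fixed ball. Excise the $\delta$-balls around the equilibria. Outside them, $\hat{\mathcal H}(y,\theta\nabla\hat F)\le-c_\delta$ for some $\theta>0$, so the remaining pieces have total duration at most $C_\delta$.

For any $\theta'>0$, a fine mollification $V$ of $\hat Q(y,\cdot)$ eventually satisfies $\mathcal L\ge\nabla V\cdot v-\theta'$ in rescaled variables. The action is then at least $V(y')-V(y)-C\delta-C_\delta\theta'$. Let $\theta'\to0$ and then $\delta\to0$.

The proof for $Q_0$ is the same, with $f$ in place of $\hat F$. ∎

### C.1 Minima

Let a branch reach $A$ along the unit eigenvector $e_1$. Put $\lambda=\lambda_A$ and $\kappa=\lambda/\hat\sigma$, and write $y=(y_1,y_\perp)$. For $R>0$, let $p(R)$ be the positive root of $\hat{\mathcal H}(Re_1,pe_1)=0$. By convexity it is unique and continuous in $\hat\sigma$. By (5), $p(R)=\lambda R+O(1)$.

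**Lemma C.2 (The axis is optimal).** For $y_1>0$ we have $\hat Q(0,y)\ge\int_0^{y_1}p$, with equality if $y_\perp=0$. Moreover:

- If $0<\kappa<\infty$, then $p(R)=\hat\sigma q_\kappa(\kappa R)$.
- If $\kappa=0$, then $p(R)=\lambda R$.
- If $\kappa=\infty$, then $p(R)=\lambda R^2/4$ for $R\le2$, and $p(R)=\lambda(R-1)$ for $R\ge2$.

*Proof.* The first two formulas follow from the definitions. For the third, maximizing over $\varrho$ in (16) leaves a convex function of $u_1$. Its value at $u_1=1$ is negative. Its value at $u_1=-1$ is $\frac14(2p-\lambda R)_+^2-\frac14\lambda^2R^2+\lambda p$, which has the stated root.

On the axis, the convex set $\{\hat{\mathcal H}\le0\}$ is invariant under $p_\perp\mapsto-p_\perp$, so it lies in $\{p_1\le p(y_1)\}$. Integrating the subsolution $\hat Q(0,\cdot)$ along nearby parallel lines gives the upper bound.

For the lower bound it suffices to show that $\hat{\mathcal H}(y,p(y_1)e_1)\le0$ for every $y_\perp$, since $\int_0^{\max(y_1,0)}p$ is then a subsolution. We may assume $d\ge2$ and, by continuity, $0<\kappa<\infty$.

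Put $t=\kappa y_1$, $q=q_\kappa(t)$, $\theta=2q-t$ and $\nu=2\kappa q$. For $g_1\sim\mathcal N(\theta,1)$, define
$$W(\varrho)=\mathbb E\,e^{\nu u_1},\qquad u_1=g_1/\sqrt{g_1^2+\varrho^2}.$$
By (14), the required inequality is
$$\mathbb E\,W(|g_\perp|)\le\ell:=e^{2q(t-q)}, \tag{18}$$
where $g_\perp$ is a standard Gaussian vector in $\mathbb R^{d-1}$ with an arbitrary shift. Equality holds for zero shift. Also $\ell>1$: at $q=t$, Jensen's inequality makes (14) positive, so the root satisfies $q<t$.

We claim that $W(\varrho)>1$ implies $W'(\varrho)<0$. Since $e^x-1\le xe^x$, the hypothesis gives $\mathbb E[u_1e^{\nu u_1}]>0$. Pairing $g_1=\pm x$, this expectation is a positive multiple of
$$\int_0^\infty\frac x{\sqrt{x^2+\varrho^2}}\,\sinh\Big(x\Big(\theta+\frac\nu{\sqrt{x^2+\varrho^2}}\Big)\Big)e^{-x^2/2}\,dx.$$
The integrand changes sign at most once, from positive to negative. The integral therefore stays positive when we insert the decreasing weight $1/(x^2+\varrho^2)$. Hence
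$$W'(\varrho)=-\nu\varrho\,\mathbb E\big[u_1e^{\nu u_1}/(g_1^2+\varrho^2)\big]<0.$$

So $W-\ell$ also changes sign only once, from positive to negative. Shifting $g_\perp$ multiplies the density of $|g_\perp|$ by an increasing function, namely a constant times a spherical average of $\cosh$. This proves (18). ∎

Let $\mathcal J(T)=\int_0^Tt\,\Sigma_{11}(te_1)\,dt$. We take $c_d=\frac12-\mathcal J(\infty)$ as the definition of $c_d$, and derive the series (4) in Appendix E.

**Lemma C.3 (Matching).** The function $w_d$ is continuous on $[0,\infty]$, with $w_d(0)=c_d$ and $w_d(\infty)=1/6$. Put $\Theta_A=\lambda(c_d-w_d(\kappa))$. For $x=A+\rho y$, with $y_1=R$ large and fixed and $|y_\perp|\le1$,
$$\frac{\Phi(x)-\Phi(A)-Q(A,x)}{\rho^2}-I(A,x)\le\Theta_A+\frac CR+C|y_\perp|+o(1). \tag{19}$$
If $y_\perp=o(1)$, the left side equals $\Theta_A+O(1/R)+o(1)$.

*Proof.* Parametrize the end of the branch by $t=s/\sigma$. By (11), dominated convergence and (2), with $T=\kappa R$,
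$$I(A,x)\to\int_0^T\frac{\Delta(te_1,H_A)}{\lambda t}\,dt=\tfrac12\operatorname{tr}(H_AM(Te_1))-\frac{\operatorname{tr}H_A}{2d}-\lambda\psi(T)^2+\lambda\mathcal J(T). \tag{20}$$
On the axis, Lemmas C.1 and C.2 then show that the left side of (19) tends to
$$\Theta(R)=\lambda\psi(T)^2-\lambda\mathcal J(T)+\int_0^R\big(\lambda y_1-\lambda\psi(\kappa y_1)-p(y_1)\big)\,dy_1.$$
Leaving the axis changes $\Phi/\rho^2$ by $O(|y_\perp|)$ and cannot decrease $\hat Q$.

Now apply (12) to the quadratic loss with radius $1$, at $Re_1$, with $\xi=(p(R)-\partial_1\Phi)e_1=O(1)$. It gives $\xi_1(\lambda R+O(1))+\Delta=O(\xi_1^2+1/R)$. Hence
$$\Theta'(R)=-\xi_1-\Delta/(\lambda R)=O(R^{-2}),$$
uniformly in $\kappa\in(0,\infty)$. Since $\Theta(R)$ is continuous in $\kappa\in[0,\infty]$, its limit $\Theta(\infty)$ exists, is continuous in $\kappa$, and differs from $\Theta(R)$ by $O(1/R)$.

Finally, insert the three formulas for $p$. The limit is $\lambda(c_d-w_d(\kappa))$ for $0<\kappa<\infty$, zero for $\kappa=0$, and $\lambda(c_d-\frac16)$ for $\kappa=\infty$. ∎

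### C.2 Passes

A pass may trap the iterates. We do not need the depth of the trap, only its symmetry. Orient the negative eigenvector $e_1$ at $z$ toward $\gamma_B$. If the equilibria $\pm y_*$ exist, put $z_B=z+\rho|y_*|e_1$ and $z_A=z-\rho|y_*|e_1$. Otherwise omit these two points from what follows.

Let $\mathcal C$ be the component of $\{f<f(z)\}$ containing $A$. Since $z$ is the only critical point on its level, $\overline{\mathcal C}$ touches the rest of $\{f\le f(z)\}$ only at $z$. Near $z$, the two sets lie on opposite sides of the hyperplane $e_1\cdot(x-z)=0$. Compactness gives the following.

> $(*)$ A path in $\{f\le f(z)+o(1)\}$ that joins a critical point in $\mathcal C$ to one outside $\mathcal C$ meets this hyperplane within $o(1)$ of $z$.

**Lemma C.4.** The following hold, also with $A$ and $B$ exchanged.

1. $Q(z_B,B)\approx0$.
2. $Q(z,A)\approx Q(z,B)=O(\rho^2)$.
3. $Q(B,z)\le\Phi(z)-\Phi(B)+C\rho^2$.
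4. $Q(B,x)\gtrsim Q(B,z)$ for $x\in\{z_A,z_B,A\}$.

*Proof.* (1) Trajectories of $\dot y=-\nabla\hat F$ have zero action. Start at any $y$ with $y_1\ge2$, or on the axis just beyond $|y_*|e_1$. By (17), $y_\perp\to0$ and $y_1\to\infty$. Continue with $\dot x=-\mathbb EG$, which is an $O(\rho)$-orbit of zero action. It comes within $O(\rho)$ of $B$, where $\hat Q(\cdot,0)=0$. Lemma C.1 gives $Q(z+\rho y,B)\approx0$ for these $y$, and continuity gives the claim.

(2) The last statement and (5) give $Q(z,A)=O(\rho^2)$. Let $z+\rho y$ be the first point with $|y|=K$ on a near-minimizer from $z$ to $A$. By (9), $y^\top Hy\le C$, so $|y_1|\ge2$ for large $K$. One of $z\pm\rho y$ therefore reaches $B$ at cost $o(\rho^2)$. Since $\hat Q(0,y)=\hat Q(0,-y)$, we get $Q(z,A)\gtrsim Q(z,B)$. The reverse follows by symmetry.

(3) Follow $\dot x=-b$ from the point of $\gamma_B$ at distance $K\rho$ from $z$ until it is at distance $K\rho$ from $B$. Reverse this path, and apply (13), Lemma B.3 and (5).

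(4) For $z_A$ and $z_B$, use $\hat Q(\pm y_*,0)=0$ and the triangle inequality. For $A$, parts 2 and 3 and Lemma B.2 confine a near-minimizer from $B$ to $A$ to $\{\Phi\le\Phi(z)+C\rho^2\}$. By $(*)$, it meets the hyperplane at a point $x$ near $z$. There
$$c|x-z|^2-C\rho|x-z|-C\rho^2\le\Phi(x)-\Phi(z)\le C\rho^2,$$
so $|x-z|=O(\rho)$. The flow $\dot y=-\nabla\hat F$ carries the hyperplane to the origin. Hence $Q(x,z)\approx0$, and the claim follows. ∎

## D. Formal Derivation: The Long-Run Law

For the pass $z$, put $E_A=f(A)+\rho^2S_{\gamma_A}$, and define $E_B$ in the same way. Then
$$E_A\approx\Phi(A)+\rho^2\big(I(A,z)+\Theta_A\big).$$

**Lemma D.1 (Cost of climbing).** $Q(A,z)+E_A\approx Q(B,z)+E_B$.

*Proof.* We first record how orbits align with the axis at a minimum. Consider an $O(\rho)$-orbit $\dot x=-b-\omega$, in rescaled coordinates and in a window $K\le y_1\le K'$ with $K$ large and $K'$ fixed. By Lemma B.3, $y_\perp=O(1)$. We have
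$$(b-a)/\rho=\psi\big(2(I-ee^\top)He-He\big)+2|\alpha|\psi'\,(e^\top He)\,e,$$
with $\psi,\psi'$ evaluated at $|\alpha|$. The component of this vector orthogonal to $e_1$ is $O(|y_\perp|/K)+o(1)$. Thus
$$\tfrac d{dt}|y_\perp|\le-\tfrac\lambda2|y_\perp|+|\omega|/\rho+o(1). \tag{21}$$
Crossing the window takes time comparable to $\log(K'/K)$.

**Lower bound on the side of $B$.** Take a near-minimizer from $B$ to $z$. Consider the maximal outer piece that ends at its first entry into the core of $z$. By Lemmas B.2 and C.4(3), $\omega=\dot x-b$ satisfies $\int|\omega|^2\le C\rho^2$ on this piece.

The reversed piece is therefore an $O(\rho)$-orbit, and it ends at the core of $A$ or of $B$. It cannot end at $A$, because visiting $A$ first would cost an extra $f(z)-f(A)-o(1)$.

Let $x$ be the first point of the reversed piece at distance $K\rho$ from $z$. Near $B$, (21) with $K'=K^2$ gives $\int|y_\perp|^2dt\le C$. So the piece contains a point $x'$ in this window with $|y_\perp|^2\le C/\log K$.

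Use (19) from $B$ to $x'$. Use (13) and Lemma B.3 from $x'$ to $x$. Together they give
$$Q(B,z)+E_B\gtrsim\Phi(x)+\rho^2I(x,z)+Q(x,z)-C\rho^2/\sqrt{\log K}.$$

**Upper bound on the side of $A$.** The reflected point $\bar x=2z-x$ lies within $C\rho$ of $\gamma_A$. Follow $\dot x=-b$ from $\bar x$ until $y_1=K$ near $A$. Since $\omega=0$ and $K'$ is arbitrary, (21) gives $y_\perp=o(1)$ there. Reverse the path. Lemma C.3, (13) and Lemma B.3 give
$$Q(A,z)+E_A\lesssim\Phi(\bar x)+\rho^2I(\bar x,z)+Q(\bar x,z)+C\rho^2/K.$$

**Comparison.** The functions $\Psi$, $M$ and $\Delta$ are even in $\alpha$. Hence $\Phi(\bar x)\approx\Phi(x)$, and $I(\bar x,z)=I(x,z)+o(1)$ by dominated convergence as in (20). Lemma C.1 gives $Q(\bar x,z)\approx Q(x,z)$. Let $K\to\infty$, and then exchange $A$ and $B$. ∎

**Proof of Theorem 3.4.** It suffices to treat an arbitrary sequence with $\rho\to0$ and $\sigma/\rho\to\hat\sigma$. For each of its terms, let $U$ be an arbitrary subsequential rate function as $\eta\to0$.

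*Step 1: the balls.* Fix a small $\delta>0$. At each minimum and each index-one saddle, take the balls of radius $\delta\rho$ around the points corresponding to the equilibria of (17). At every other critical point take the whole core. Let $D$ be their union.

Outside the cores, $\nabla F$ and $\mathbb EG$ both equal $a+O(\rho)$. In the cores but outside the interior of $D$, both equal $\rho(\nabla\hat F+o(1))$. So Lemma A.1 applies. By (5), $U$ and $Q$ vary by $O(\delta\rho^2)$ on the balls of radius $\delta\rho$.

*Step 2: leading order.* The Lagrangian of $Q_0$ is $\frac14|v+a|^2=a\cdot v+\frac14|v-a|^2$. Reversing time shows that $\Lambda_0(x,y)=f(x)+Q_0(x,y)$ is symmetric.

Pass to a subsequence along which $U-f$ converges at the critical points. The limit is constant. Otherwise, placing the balls at its minimizers in $D_+$ would give $\lim\Lambda_+<\lim\Lambda_-$. By (6), $\min_DU=0$, so $U=f+o(1)$ on $D$.

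*Step 3: relevant transitions.* Fix a pass $z$, with $\mathcal C$ as in Section C.2. For critical points $x\in\mathcal C\cup\{z\}$ and $x'\notin\mathcal C$, we have $\Lambda_0(x,x')\ge f(z)$.

If equality holds, $(*)$ shows that nearly optimal paths come arbitrarily close to $z$. Then
$$f(z)=\Lambda_0(x,z)+Q_0(z,x')=f(z)+Q_0(z,x)+Q_0(z,x'),$$
so both costs vanish. Paths of small action from $z$ are $\theta$-orbits with small $\theta$. Lemma B.3 therefore gives $x,x'\in\{A,z,B\}$.

In the two cuts below, $\Lambda_\pm\to f(z)$. Only the balls at $A,z_A,z,z_B,B$ can thus attain these minima.

*Step 4: two cuts.* Put $\beta_A=U(A)+Q(A,z)$ and $\beta_B=U(B)+Q(B,z)$. In this step, inequalities hold up to $O(\delta\rho^2)+o(\rho^2)$.

First let $D_+$ consist of the balls belonging to critical points in $\mathcal C$, together with those at $z_A,z,z_B$. Lemma C.4(4) gives $\Lambda_-\ge\beta_B$. Since $\Lambda_+=\Lambda_-$, Lemma C.4(1) yields
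$$U(z)+Q(z,B)\ge\beta_B,\qquad U(z_B)\ge\beta_B. \tag{22}$$

Now move the balls at $z$ and $z_B$ to $D_-$. Then $\Lambda_+\le\beta_A$. Each relevant term of $\Lambda_-$ is at least $\beta_B$:

- For transitions from $B$, use Lemma C.4(4).
- For transitions from $z_B$, use (22).
- For transitions from $z$, use (22) and $Q(z,z_A)\gtrsim Q(z,A)\approx Q(z,B)$.

Hence $\beta_A\ge\beta_B$. Exchanging $A$ and $B$ and letting $\delta\to0$ gives $\beta_A\approx\beta_B$. By Lemma D.1,
$$U(A)-U(B)\approx E_A-E_B=\mathcal E(A)-\mathcal E(B).$$
The passes connect all minima, so $U-\mathcal E$ is constant on the minima up to $o(\rho^2)$.

*Step 5: masses.* By (6), (9) and Step 2, $U\ge f/2-o(1)$ everywhere. The mass outside the balls $B_r(A)$ is therefore exponentially small.

In (6), a path that enters $B_r(A)$ from outside contributes at least $\min_{\partial B_r(A)}f-o(1)$, which exceeds $U(A)$. So $\inf_{B_r(A)}U\approx U(A)$. Since $U$ is continuous, this infimum is the limit of $-\varepsilon\log\mu_\eta(B_r(A))$. The smallest of these infima is zero, so $U(A)\approx\mathcal E(A)$ for every $A$. ∎

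**Proof of Theorem 3.5 and Corollary 3.6.** Let $\sigma\to\infty$. By (11), $|\int_\gamma\Delta\,dt|\le C\,\mathrm{length}(\gamma)/\sigma\to0$. Also $w_d(\rho\lambda_A/\sigma)\to c_d$. This gives the first formula.

Let $\sigma\to0$. By (11), only the two ends of a branch contribute to its integral. The saddle end has the same limit on both branches, because $\Delta$ is even in $\alpha$. By (20) with $T=\infty$, the end at $A$ contributes $-\operatorname{tr}H_A/(2d)-\lambda_Ac_d$. This gives the second formula.

The corollary follows from Theorem 3.4 and Proposition 3.2, since there are finitely many minima. ∎

**Remark D.2.** Suppose SAM is run on $f+\rho^2h$, with $h$ smooth and compactly supported. Then (5) and the limits in Appendix C are unchanged. By (10), Lemma B.1 for the perturbed loss gives (12), up to the values of its constants, with $\Phi+\rho^2h$ in place of $\Phi$ and the same $b$ and $\Delta$. The proof above then gives Theorem 3.4 with energy $\mathcal E+\rho^2h$, shifted to have minimum zero.

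## E. The Constant $c_d$

**Proof of Proposition 3.2.** By Lemma C.3, it remains to evaluate $c_d=\frac12-\mathcal J(\infty)$.

Put $\varphi_d(t)=\psi(t)/t$. Writing $1/|g|$ and $1/|g|^2$ as mixtures of Gaussian kernels gives
$$\varphi_d(t)=\frac1{\sqrt{2\pi}}\int_0^1\tau^{-1/2}(1-\tau)^{(d-1)/2}e^{-\tau t^2/2}\,d\tau, \tag{23}$$
$$\Sigma_{11}(te_1)=1-(d-1)\chi_d-\psi^2,\qquad\chi_d(t)=\frac12\int_0^1(1-\tau)^{d/2-1}e^{-\tau t^2/2}\,d\tau.$$
Write $\varphi=\varphi_d$ and $\varphi_0=\varphi(0)=\mathbb E|Z|/d$, so that $\varphi_0^2=(d-v_d)/d^2$.

The function $\bar u(\alpha/\sqrt\tau)=\mathbb Eu(\alpha+\sqrt\tau Z)$ solves the heat equation. Hence
$$\psi''+t\psi'+(d-1)\varphi'=0. \tag{24}$$
At infinity, $t^2(1-\psi^2)\to d-1$ and $t\psi'\to0$. Multiply (24) by $\varphi$, $\psi'$ and $\varphi'/t$ in turn, and integrate over $(0,\infty)$. For the last integral use $\psi''=2\varphi'+t\varphi''$. We obtain
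$$\int\varphi'\psi'=\frac{1-(d+1)\varphi_0^2}2,\qquad\int t\psi'^2=\frac{1-v_d}2,\qquad\int\frac{\varphi'^2}t=\frac{\varphi_0^2}2-\frac1{2(d+1)}.$$
Multiplying (24) by $t\psi$ gives $\int t\big(1-\psi^2-(d-1)\varphi^2\big)=\frac12+\int t\psi'^2$. Therefore
$$c_d=(d-1)a_d-\frac{1-v_d}2,\qquad a_d=\int_0^\infty t(\chi_d-\varphi_d^2)\,dt.$$

The integral formulas give $\varphi_{d+2}=\varphi_d+\varphi_d'/t$ and $\chi_{d+2}=\chi_d+\chi_d'/t$. Thus
$$a_d-a_{d+2}=\frac1d-\varphi_0^2+\int\frac{\varphi'^2}t=\frac12\Big(\frac1{d(d+1)}+\frac{v_d}{d^2}\Big).$$
They also show that $\chi_d-\varphi_d^2=\operatorname{Var}(1/|g|)$ for $g\sim\mathcal N(te_1,I_{d+2})$. For $d\ge3$, the Gaussian Poincaré inequality gives
$$0\le a_d\le\int_0^\infty t\,\mathbb E|g|^{-4}\,dt=\frac1{2d-4}.$$
So $a_d\to0$, and summing the recursion proves (4).

It remains to find the sign. Watson (1959) proved that $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+\frac14}$ for $x\ge0$, which gives $v_k<\frac12$. The mean Gaussian norms in dimensions $k$ and $k+1$ have product $k$, so also $v_k>k/(2k+1)$. These bounds and (4) give $c_d\to1/8$.

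For $k\ge2$,
$$\frac1{k(k+1)}\ge\frac1{(k-\frac13)(k+\frac53)},\qquad\frac{v_k}{k^2}\ge\frac1{2(k-\frac12)(k+\frac32)}.$$
Both lower bounds telescope in steps of two. Hence
$$2c_d\ge\frac{3(d-1)}{6d-2}+\frac{d-1}{4d-2}-\frac{d+1}{2d+1}.$$
The right side increases with $d$ and equals $1/280$ at $d=3$.

Finally, $c_1=-1/\pi$, and $2c_2<(1-\log2)+\pi^2/48-(\pi/2-1)<0$. ∎
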